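\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\eps}{\epsilon}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\dist}{\mathrm{dist}}

\title{\bf Local Iterative Constructions and Private Data Release}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Gupta, Roth and Ullman that turns an iterative
database construction (IDC) into a private query release mechanism. Its error
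depends on the cost of learning the database from scratch, measured in updates
or as the logarithm of the size of a net. We show that this can be replaced by
a local quantity that is often far smaller. If the learner starts at distance
$r$ from the database, then about $\eps r$ bits are free and only the excess
is charged. The result holds for every class of low-sensitivity queries,
linear or not, at the price of an $n^{o(1)}$ factor.

For pure differential privacy the theorem has a converse. Consequently the
packing lower bound is tight for \emph{every} class of low-sensitivity queries,
up to $n^{o(1)}$ factors in the error and the privacy parameter and an additive
$O(1/\eps)$.

We give three applications, all with $\delta=0$. Single-source distances in any
graph with private edge weights can be released with error $|V|^{o(1)}/\eps$,
where earlier bounds were polynomial in $|V|$ even for $\delta>0$. For any fixed
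class of linear queries and any IDC, the bound of Gupta, Roth and Ullman holds
under pure privacy, up to a factor $n^{o(1)}\sqrt{\log|\X|}$. Finally, the error
$n^{1/2+o(1)}$ extends from linear queries to smooth nonlinear ones. Our
mechanisms are not computationally efficient.
\end{abstract}

\section{Introduction}

Suppose that a city has estimated the travel time on each road from the trips of
individual drivers, and wants to publish the driving time from its hospital to
every address. One driver has little effect on any one answer, so we may hope to
do this accurately under \emph{differential privacy}~\cite{DMNS06}. However,
there are many answers, and they are not linear in the data, since the routes
themselves depend on the private travel times.

The general tool for such problems is the framework of Gupta, Roth and
Ullman~\cite{GRU12}. An \emph{iterative database construction} (IDC) keeps a
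hypothesis and corrects it whenever it is shown a query on which it errs by
$\alpha$. Their main theorem says that if $B(\alpha)$ corrections always suffice,
then $k$ queries can be answered privately with error about
\begin{equation}\label{eq:gru}
 \alpha+\frac{\sqrt{B(\alpha)}\,\log k}{\eps}.
\end{equation}
For an arbitrary class of low-sensitivity queries one can take
$B(\alpha)\approx\log N(\alpha)$, where $N(\alpha)$ is the size of an
$\alpha$-net for the possible answer vectors.

This bound charges for everything there is to learn about the database. Even
when the road network is a star, a database of size $n$ can hold
$\Omega(n/\alpha)$ bits that are visible at accuracy $\alpha$, so \eqref{eq:gru}
never falls below $n^{1/3}$. Yet these bits are spread over many people, and no
small group controls many of them. We give a version of the theorem that takes
this into account. Table~\ref{tab} lists the resulting bounds.

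\begin{table}[ht]
\centering\footnotesize
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|r|c|c|}
\hline
 & Previous Bounds & This Paper\\ \hline
Any class, $\delta>0$
 & $\alpha+\sqrt{\log N(\alpha)}\,\log k/\eps$ \cite{GRU12}
 & $\Gamma\alpha+\sqrt{h}\,\log k/\eps$\\ \hline
Any class, $\delta=0$
 & $\alpha+\log N(\alpha)/\eps$ \cite{BLR08}
 & $\Gamma\alpha+h/\eps$\\ \hline
Linear queries, any IDC
 & $\alpha+\sqrt{B}\log k/\eps$, \ $\delta>0$ \cite{GRU12}
 & $\Gamma^2(\alpha+\sqrt{B\log|\X|}\log k/\eps)$, \ $\delta=0$\\ \hline
$n^{-1/2}$-smooth queries, $\delta=0$
 & $n^{3/4}$ (from \cite{BLR08} and Lemma~\ref{lem:smooth})
 & $n^{1/2+o(1)}$\\ \hline
Single-source distances, $\delta>0$
 & $\tilde O(|V|^{1/2})/\eps$ \cite{CGK23,FLL22}
 & $|V|^{o(1)}/\eps$\\ \hline
Single-source distances, $\delta=0$
 & $\tilde O(|V|^{2/3})/\eps$ \cite{CGK23}
 & $|V|^{o(1)}/\eps$\\ \hline
\end{tabular}
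\caption{Worst-case error, with constants and the dependence on $\delta$ and
$\beta$ suppressed. Here $\Gamma=\exp(O(\log^{2/3}n))$, and $h$ is the excess
entropy \eqref{eq:h}, rounded up to $1$ if it is smaller. The fourth row shows
only the dependence on $n$.}\label{tab}
\end{table}

\subsection{Our Results and Techniques}

Let $N(x,r,\alpha)$ be the size of an $\alpha$-net for only those databases
within distance $r$ of $x$. We define the \emph{excess entropy at rate $\gamma$}
to be
\begin{equation}\label{eq:h}
 h_\gamma(\alpha)=\sup_{x,\;r\ge0}\ \bigl[\ln N(x,r,\alpha)-\gamma r\bigr].
\end{equation}
It is at most $\ln N(\alpha)$, and in each of our applications it is zero. It is
controlled by the number of updates made by a \emph{local} IDC, one that is
handed a nearby database as a starting point (Section~\ref{sec:idc}).

Our main result, Theorem~\ref{thm:main}, replaces $\log N(\alpha)$ by
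$h_\gamma(\alpha)$ in the bound of \cite{GRU12} and in its pure-privacy
counterpart. The term $\alpha$ grows by a factor $\Gamma=n^{o(1)}$. The rate is
$\gamma=\eps/(4\Gamma)$ under pure privacy, and is smaller by a factor of order
$\sqrt{\log(k/\beta)\log(1/\delta)}$ in the square-root bound. In the other
direction, the packing argument shows that an $\eps$-private mechanism with
error $\alpha$ forces $h_\eps(4\alpha)\le1$. So local nets characterize pure
private release for every class of low-sensitivity queries
(Corollary~\ref{cor:char}).

The difficulty is that the local nets of different databases need not have any
points in common, and the choice of a local net may itself reveal the database.
We therefore keep a single global net, and put weights on it that vary slowly
with the database. Two operations reduce the total weight while keeping some
weight near the truth. \emph{Localization} suppresses the points that fit no
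nearby database. What is left lies in few clusters, but each cluster may still
be very heavy. \emph{Flattening} divides each weight by a smoothed count of the
weight around it. One flattening divides the logarithm of the total weight by
$T$ and costs about $T$ cluster diameters in accuracy, which alone gains nothing.
However, flattening does not enlarge the clusters. When it is repeated, the
savings multiply while the costs in accuracy only add. Balancing this against the
privacy cost gives the factor $\Gamma$ (Section~\ref{sec:weights}).

The mechanism of \cite{GRU12} keeps two advantages over ours. It is efficient
whenever its IDC is. Its parameter $k$ counts only the queries actually asked,
whereas our $k$ is the size of a class fixed in advance, all of which we answer
at once.

\subsection{Related Work}

The IDC framework~\cite{GRU12} abstracts the median mechanism~\cite{RR10} and
private multiplicative weights~\cite{HR10}. Release from a global net is due to
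Blum, Ligett and Roth~\cite{BLR08}, using the exponential mechanism~\cite{MT07}.
Lyu and Talwar~\cite{LT24} showed that multiplicative weights is optimal for
worst-case linear queries, so a substantial improvement to \eqref{eq:gru} must
use more about the class than $B$ and $k$. Nikolov and Tang~\cite{NT26} do this
for adaptive linear queries, combining a layered Euclidean IDC with matrix
factorization.

Packing lower bounds go back to Hardt and Talwar~\cite{HT10}, and De~\cite{De12}
applied them to nonlinear queries. Bounds that are nearly optimal for each class
are known for linear queries and Euclidean error~\cite{HT10,NTZ13}, by way of
convex geometry. For maximum error, tightness of the packing bound was open even
for worst-case linear queries~\cite{NU21} until Fitzsimons~\cite{Fit26} proved
it. Zou~\cite{Zou26} then gave a polynomial-time mechanism with the same
dependence on $n$. These results have no $n^{o(1)}$ loss and are sharper than
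ours on that problem. We know of no earlier result of this kind for arbitrary
low-sensitivity classes.

Several of our ingredients are borrowed. The localization factor is the score
of the inverse sensitivity mechanism~\cite{AD20}, which also underlies the
reductions from privacy to robustness~\cite{AUZ23,HKMN23}. Those reductions pay
for the size of the whole output space. Unnormalized weights with bounded
likelihood ratios also appear in~\cite{Fit26}. Repeated flattening is a smooth
analogue of degree reduction in distributed algorithms for ruling
sets~\cite{GV07}. Algorithm~\ref{alg:approx} is a variant of boosting for
queries~\cite{DRV10}, and Lemma~\ref{lem:smooth} is Maurey's sampling argument.

Sealfon~\cite{Sea16} introduced private distance release and obtained
polylogarithmic error on trees. The bounds quoted in Table~\ref{tab} were proved
for all pairs of vertices, and we know of no better published bound for one
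source in a general graph. All pairs require error
$\tilde\Omega(|V|^{1/4})$~\cite{BDG24}, so our result separates the two problems.

\section{Preliminaries}

A database is a histogram $x\in\R_{\ge0}^{\X}$ over a finite universe $\X$, taken
from a public domain $\D$. The domain has \emph{radius $n$} if one of its members
is within $\ell_1$ distance $n$ of all the others. The \emph{standard domain}
consists of the integer histograms with $\|x\|_1\le n$. Throughout,
$0<\eps\le1$, $0<\beta\le1/2$, and $\delta\le1/e$.

\begin{definition}[Differential Privacy \cite{DMNS06}]
A mechanism $M$ is $(\eps,\delta)$-private if
$\Pr[M(x)\in S]\le e^\eps\Pr[M(x')\in S]+\delta$ for every event $S$ and all
$x,x'\in\D$ with $\|x-x'\|_1\le1$. When $\delta=0$ we call it $\eps$-private.
\end{definition}

Every query $Q:\D\to\R$ in this paper satisfies $|Q(x)-Q(x')|\le\|x-x'\|_1$.
Adding Laplace noise $\Lap(1/\eps)$ to one such query is
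$\eps$-private~\cite{DMNS06}, and $\Pr[|\Lap(b)|>zb]=e^{-z}$. We use the
following form of the composition theorem.

\begin{theorem}[\cite{DRV10,BS16}]\label{thm:comp}
An adaptive composition of $\eps_i$-private steps, with the $\eps_i$ fixed in
advance and $v=\sum_i\eps_i^2$, is $(v/2+\sqrt{2v\ln(1/\delta)},\delta)$-private.
In particular, it is $(\eps,\delta)$-private if $v\le\eps^2/(4\ln(1/\delta))$.
\end{theorem}

Fix a class $\Q$ of queries, and write $k=|\Q|$ when it is finite. A mechanism is
\emph{$(\alpha,\beta)$-accurate} if on every $x\in\D$, with probability at least
$1-\beta$, its output determines every $Q(x)$, $Q\in\Q$, to within $\alpha$.
Such an output also answers any adaptive sequence of queries from $\Q$.

\medskip\noindent\textbf{Nets.}
Let $\rho(x,y)=\sup_{Q\in\Q}|Q(x)-Q(y)|$. This is a pseudometric with
$\rho(x,y)\le\|x-y\|_1$, and \emph{diameter} always refers to $\rho$. Let
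$N(\alpha)$ be the least number of sets of diameter at most $\alpha$ that cover
$\D$. Define $N(x,r,\alpha)$ in the same way for the ball
$\{x'\in\D:\|x-x'\|_1\le r\}$, and define $h_\gamma(\alpha)$ by \eqref{eq:h}. On a
domain of radius $n$, only $r\le2n$ matters in \eqref{eq:h}, and
\begin{equation}\label{eq:global}
 \ln N(\alpha)\le h_\gamma(\alpha)+\gamma n .
\end{equation}

\section{Local Iterative Database Constructions}\label{sec:idc}

We now let an IDC begin from a rough guess at the database, and record how its
number of updates grows with the distance from the guess.

\begin{definition}[Local IDC]
A local IDC at accuracy $\alpha$ specifies, for each $x_0\in\D$ and $r\ge0$, a set
of states, an initial state, and an update rule $\mathbf U$. Each state $\sigma$
assigns a value $Q(\sigma)$ to each $Q\in\Q$. An \emph{update sequence} for $x$
begins at the initial state, and each of its steps picks some $Q$ with
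$|Q(x)-Q(\sigma)|\ge\alpha$ and moves to
$\mathbf U(\sigma,Q,\operatorname{sign}(Q(x)-Q(\sigma)))$. The construction has
\emph{bound $B(r,\alpha)$} if every update sequence for every $x\in\D$ with
$\|x-x_0\|_1\le r$ has at most $B(r,\alpha)$ steps.
\end{definition}

An ordinary IDC is one that ignores $x_0$ and $r$. The definition in \cite{GRU12}
gives the rule an estimate of $Q(x)$, although the three constructions there use
only the sign. For a rule that uses the estimate, round $Q(x)$ to a multiple of
$\alpha$ and replace $2k$ by $k(2r/\alpha+2)$ below.

\begin{lemma}\label{lem:equiv}
A local IDC with bound $B$ gives
$\ln N(x_0,r,2\alpha)\le B(r,\alpha)\ln(2k+1)$. Conversely, there is always a
local IDC with $B(r,2\alpha)\le\sup_{x_0}\log_2N(x_0,r,\alpha)$.
\end{lemma}
\begin{proof}
A maximal update sequence for $x$ ends in a state that is within $\alpha$ of $x$
on every query. At most $(2k+1)^{B(r,\alpha)}$ states can be reached in this way,
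and the databases that share a final state form a set of diameter at most
$2\alpha$.

For the converse we use the median rule of \cite{RR10}. Start with one
representative from each set of the cover, and answer with a median over the
remaining representatives. On an update, discard those at the median or on the
wrong side of it. This removes at least half of them. The representative of $x$
stays, since it errs by at most $\alpha$ and the median erred by at least
$2\alpha$.
\end{proof}

The packing argument of \cite{HT10} shows that small local nets are necessary.

\begin{lemma}\label{lem:pack}
If an $\eps$-private mechanism on the standard domain is
$(\alpha,1/2)$-accurate, then $N(x,r,4\alpha)\le2e^{\eps r}$ for all $x$ and $r$.
\end{lemma}
\begin{proof}
In the ball of radius $r$ around $x$, take a maximal set $P$ of databases with
pairwise $\rho$-distances greater than $2\alpha$. The events ``the output is
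$\alpha$-accurate for $x'$'', for $x'\in P$, are disjoint. Each $x'$ is reached
from $x$ by at most $r$ deletions and insertions inside the domain, so each event
has probability at least $e^{-\eps r}/2$ on input $x$. Thus
$|P|\le2e^{\eps r}$. By maximality, the $\rho$-balls of radius $2\alpha$ around
$P$ form a cover.
\end{proof}

\section{From Local Nets to Private Weights}\label{sec:weights}

The following object will take the place of a public net. It depends on the
database, but slowly enough that a sample from it is private.

\begin{definition}[Weighting]
An \emph{$(L,a,H)$-weighting} consists of a fixed finite set $Y\subseteq\D$ and,
for each $x\in\D$, positive weights $w_x(y)$ on $Y$. Writing
$w_x(S)=\sum_{y\in S}w_x(y)$, we require for all $x,x'\in\D$ and $y\in Y$:
\begin{enumerate}
\item[(W1)] $w_x(y)\le e^{L\|x-x'\|_1}\,w_{x'}(y)$;
\item[(W2)] $w_x(\{y\in Y:\rho(x,y)\le a\})\ge1$;
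\item[(W3)] $w_x(Y)\le e^H$.
\end{enumerate}
\end{definition}

Unit weights on one point from each set of an optimal cover of $\D$ form a
$(0,\alpha,\ln N(\alpha))$-weighting. The next theorem lowers the last parameter
to the excess entropy.

\begin{theorem}\label{thm:weights}
Let $\alpha,\gamma>0$, let $t\ge0$ be an integer, and put $\Gamma=2^{6t^2}$. If
\[
 h\ \ge\ \max\bigl\{1,\ h_\gamma(\alpha),\ 2^{-t^3}\ln N(\alpha)\bigr\},
\]
then there is a $(\Gamma\gamma,\Gamma\alpha,8h)$-weighting.
\end{theorem}

We first analyze the two operations separately.

\begin{lemma}[Localization]\label{lem:loc}
Let $w$ be an $(L,a,H)$-weighting with $a\ge\alpha$, and let $\eta>0$. There is an
$(L+\eta,a,H)$-weighting $v$ on the same set $Y$ with the following property. For
each $x$, the set $Y$ splits into a \emph{far set} of $v_x$-weight at most
$e^{-H}$ and at most $N(x,2H/\eta,\alpha)$ \emph{clusters} of diameter at most
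$3a$.
\end{lemma}
\begin{proof}
Define
\[
 g_y(x)=\inf\{\|x-x'\|_1: x'\in\D,\ \rho(x',y)\le a\},
 \qquad v_x(y)=w_x(y)\,e^{-\eta g_y(x)} .
\]
The function $g_y$ is $1$-Lipschitz, which gives (W1). It vanishes when
$\rho(x,y)\le a$, which gives (W2). No weight increases, which gives (W3).

Fix $x$ and let $r=2H/\eta$. The far set consists of the $y$ with $g_y(x)\ge r$,
and has weight at most $e^{H-\eta r}=e^{-H}$. For every other $y$, choose
$x_y\in\D$ with $\|x-x_y\|_1\le r$ and $\rho(x_y,y)\le a$. Take an optimal cover
of the ball of radius $r$ around $x$, and group these $y$ by the first set that
contains $x_y$. Each group has diameter at most $2a+\alpha\le3a$.
\end{proof}

The clusters depend on $x$ in an uncontrolled way, so we may use them only in the
analysis. The second operation caps the weight of \emph{every} set of small
diameter, and so does not need to know them.

\begin{lemma}[Flattening]\label{lem:flat}
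Let $v$ be an $(L,a,H)$-weighting, let $\lambda>0$, and define
\[
 \Phi_x(y)=\sum_{z\in Y}v_x(z)\,e^{-\lambda\rho(y,z)},\qquad
 v'_x(y)=\frac{2\,v_x(y)}{\max\{1,\Phi_x(y)\}} .
\]
Then $v'$ satisfies (W1) with constant $2L$, and (W2) with radius
$a+(H+\ln2)/\lambda$. Moreover $v'_x\le2v_x$, and $v'_x(C)\le2e^{\lambda b}$ for
every $C\subseteq Y$ of diameter at most $b$.
\end{lemma}
\begin{proof}
Property (W1) is preserved by positive linear combinations whose coefficients do
not depend on $x$, and by taking the maximum with $1$. So the numerator and the
denominator each satisfy it with constant $L$, and their ratio satisfies it with
constant $2L$. The bound $v'_x\le2v_x$ is immediate. If $C$ has diameter at most
$b$, then $\Phi_x(y)\ge e^{-\lambda b}v_x(C)$ for all $y\in C$, and summing over
$C$ gives $v'_x(C)\le2e^{\lambda b}$.

It remains to prove (W2). If $\Phi_x(y)\le1$ for every $y\in Y$ with
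$\rho(x,y)\le a$, then none of these points loses weight and we are done.
Otherwise, pick $y_0$ with $\rho(x,y_0)\le a$ and $\Phi_x(y_0)>1$. By the triangle
inequality, $\max\{1,\Phi_x(y)\}\le e^{\lambda\rho(y,y_0)}\Phi_x(y_0)$ for every
$y$. Hence
\[
 v'_x(y)\ \ge\ \frac{2\,v_x(y)\,e^{-\lambda\rho(y,y_0)}}{\Phi_x(y_0)} .
\]
The right-hand side sums to exactly $2$ over $Y$. The points with
$\rho(y,y_0)>(H+\ln2)/\lambda$ contribute at most $2e^{H}e^{-H-\ln2}=1$ to this
sum. The other points therefore have $v'_x$-weight at least $1$, and they lie
within $a+(H+\ln 2)/\lambda$ of $x$.
\end{proof}

A \emph{phase} consists of one localization followed by $J$ flattenings. The cost
in accuracy of each flattening is proportional to the current value of $H$, which
the previous flattening has just reduced.

\begin{lemma}[One Phase]\label{lem:phase}
Let $h\ge\max\{1,h_\gamma(\alpha)\}$, and let $T\ge2$ and $J\ge1$ be integers. If
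there is an $(L,a,H)$-weighting with $a\ge\alpha$ and $H/T^J\ge8h$, then there is
a weighting with parameters
\[
 \bigl(\,2^J(L+8\gamma T^J),\ \ 25JTa,\ \ H/T^J\,\bigr).
\]
\end{lemma}
\begin{proof}
Write $H_j=H/T^j$. Let $v^0$ be given by Lemma~\ref{lem:loc} with
$\eta=8\gamma T^J$. For each $x$ we keep the resulting far set and clusters fixed
for the rest of the proof. The number of clusters is at most
\[
 \exp(h+2\gamma H/\eta)=\exp(h+H_J/4)\le\exp(3H_J/8).
\]
For $j=1,\dots,J$, obtain $v^j$ from $v^{j-1}$ by flattening with
$\lambda_j=H_j/(12a)$. We show by induction that $v^j$ is a
$(2^j(L+\eta),\ a+24jTa,\ H_j)$-weighting. This holds for $j=0$.

For the inductive step, (W1) follows from Lemma~\ref{lem:flat}. The radius in
(W2) grows by
\[
 (H_{j-1}+\ln2)/\lambda_j\ \le\ 2H_{j-1}/\lambda_j\ =\ 24Ta .
\]
For (W3), the clusters still have diameter at most $3a$, so each has
$v^j_x$-weight at most $2e^{3a\lambda_j}=2e^{H_j/4}$. The far set has weight at
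most $2^je^{-H}\le1$, because $2^j\le T^J\le H$. Since $H_j\ge H_J\ge8$,
\[
 v^j_x(Y)\ \le\ 2e^{5H_j/8}+1\ \le\ e^{H_j}.
\]
This completes the induction, and $a+24JTa\le25JTa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
Unit weights on a global net form a $(0,\alpha,8h\cdot2^{t^3})$-weighting, which
settles the case $t=0$. For $t\ge1$, run $t$ phases with $J=t$ and $T=2^t$. Each
phase divides the last parameter by $2^{t^2}$. It therefore ends at exactly $8h$,
and the hypothesis of Lemma~\ref{lem:phase} holds every time. The final radius is
$(25t2^t)^t\alpha\le2^{6t^2}\alpha$. The final constant in (W1) is
\[
 8\gamma\,2^{t^2}\sum_{i=1}^t2^{ti}\ \le\ 16\gamma\,2^{2t^2}\ \le\ 2^{6t^2}\gamma .
 \qedhere
\]
\end{proof}

\section{Query Release from Local Constructions}

We give two mechanisms that use an $(L,a,H)$-weighting $w$ with $H\ge1$. The first
draws one sample from it.

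\begin{algo}[Pure Release]\label{alg:pure}
On input $x$, output the synthetic database $y\in Y$ with probability
proportional to $w_x(y)\exp(-\eps\rho(x,y)/4)$.
\end{algo}

To get a square-root dependence on $H$, one would like to run the median
mechanism on $w_x$. But that consults the weights after each of about $H$ updates,
and the weights are now private. Our second mechanism consults them only
$O(\log(k/\beta))$ times. Let $K=\ln(4k/\beta)$, and assume for now that
$K\le H\le k$.

\begin{algo}[Approximate Release]\label{alg:approx}
Set $R=\lceil4K\rceil$, $m=\lceil4H/K\rceil$,
$\Delta=160K\sqrt{H\ln(1/\delta)}/\eps$, and
\[
 \ell_x(y,Q)=\min\bigl\{1,\ \max\{0,\ |Q(y)-Q(x)|-a-2\Delta\}/\Delta\bigr\}.
\]
Start with $Z=Y$. For $j=1,\dots,R$:
\begin{enumerate}
\item Let $\pi_j$ be the distribution on $\Q$ proportional to
 $\exp\bigl(\sum_{i<j}\ell_x(y_i,Q)\bigr)$.
\item For $u=1,\dots,m$: set $Z_{j,u}=Z$, draw $Q_{j,u}\sim\pi_j$, and let
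 $\widehat A=Q_{j,u}(x)+\Lap(\Delta/R)$. Remove from $Z$ all $y$ with
 $|Q_{j,u}(y)-\widehat A|>a+\Delta$, unless this would leave $Z$ empty.
\item Draw $u\in[m]$ uniformly, and draw $y_j\in Z_{j,u}$ with probability
 proportional to $w_x(y_j)$.
\end{enumerate}
Output $y_1,\dots,y_R$, and answer each $Q$ by a median of $Q(y_1),\dots,Q(y_R)$.
\end{algo}

Note that $R\le5K$, $m\ge4$ and $Rm\le25H$.

\subsection{Privacy Analysis}

\begin{theorem}\label{thm:priv}
Algorithm~\ref{alg:pure} is $\eps$-private if $L\le\eps/4$.
Algorithm~\ref{alg:approx} is $(\eps,\delta)$-private if
$L\le\eps/(13\sqrt{K\ln(1/\delta)})$.
\end{theorem}
\begin{proof}
In Algorithm~\ref{alg:pure}, passing to an adjacent database changes each
unnormalized probability by a factor of at most $e^{L+\eps/4}\le e^{\eps/2}$. The
same is then true of their sum.

In Algorithm~\ref{alg:approx}, regard all the drawn queries, noisy answers and
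points $y_j$ as released. The sets $Z_{j,u}$ are functions of earlier releases.
The loss $\ell_x(y,Q)$ is $(1/\Delta)$-Lipschitz in $x$, so each draw from $\pi_j$
is $(2R/\Delta)$-private. Each noisy answer is $(R/\Delta)$-private, and each
$y_j$ is $2L$-private by (W1). The squares of these parameters sum to
\[
 \frac{5R^2\cdot Rm}{\Delta^2}+4RL^2
 \ \le\ \Bigl(\frac{3125}{25600}+\frac{20}{169}\Bigr)\frac{\eps^2}{\ln(1/\delta)}
 \ \le\ \frac{\eps^2}{4\ln(1/\delta)},
\]
so Theorem~\ref{thm:comp} applies.
\end{proof}

\subsection{Utility Analysis}

\begin{theorem}\label{thm:util}
Algorithm~\ref{alg:pure} is $(a+4(H+\ln(1/\beta))/\eps,\ \beta)$-accurate.
Algorithm~\ref{alg:approx} is $(a+3\Delta,\ \beta)$-accurate.
\end{theorem}
\begin{proof}
In Algorithm~\ref{alg:pure}, the normalizing sum is at least $e^{-\eps a/4}$ by
(W2). By (W3), the points with $\rho(x,y)>a+z$ contribute at most
$e^{H-\eps(a+z)/4}$ to it. For $z=4(H+\ln(1/\beta))/\eps$ the ratio is $\beta$.

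For Algorithm~\ref{alg:approx}, the idea is that $y_j$ is likely to be poor for
$\pi_j$ only if round $j$ removes much weight, and there is little weight to
remove. Let $f_{j,u}$ be the fraction of the $w_x$-weight of $Z_{j,u}$ that lies
on points with $\ell_x(y,Q_{j,u})>0$. Let $p_{j,u}$ be its conditional expectation
just before $Q_{j,u}$ is drawn.

All the Laplace variables have magnitude at most $\Delta$, except with
probability $Rm\,e^{-R}\le25k(\beta/4k)^4\le\beta/2$. On this event no point with
$\rho(x,y)\le a$ is ever removed, and every point counted in $f_{j,u}$ is removed.
Then (W2) and (W3) give $1\le e^H\prod_{j,u}(1-f_{j,u})$, so
\begin{equation}\label{eq:sumf}
 \sum_{j,u}f_{j,u}\le H .
\end{equation}

Next, without conditioning on that event, consider
$\Psi_j=\sum_{Q}\exp(\sum_{i\le j}\ell_x(y_i,Q))$, with $\Psi_0=k$. We have
$\Psi_j/\Psi_{j-1}\le1+2\Pr_{Q\sim\pi_j}[\ell_x(y_j,Q)>0]$. Averaged over Step 3,
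this ratio is at most
\[
 1+\frac2m\sum_up_{j,u}\ \le\ \exp\Bigl(\frac2m\sum_up_{j,u}\Bigr).
\]
Since $m\ge4$ and $e^{-z}\le1-z/2$ on $[0,1]$, the conditional expectation of
$\exp((2p_{j,u}-4f_{j,u})/m)$ just before $Q_{j,u}$ is drawn is at most
$e^{2p_{j,u}/m}(1-2p_{j,u}/m)\le1$. Taking expectations from the last step back to
the first gives
\[
 \Ex\Bigl[\Psi_R\exp\Bigl(-\frac4m\sum_{j,u}f_{j,u}\Bigr)\Bigr]\le k .
\]
By Markov's inequality and \eqref{eq:sumf}, with probability at least $1-\beta$,
\[
 \ln\Psi_R\le\ln(2k/\beta)+4H/m<2K\le R/2 .
\]
In that case, for each $Q$, fewer than half of the $y_j$ have loss $1$. The others
satisfy $|Q(y_j)-Q(x)|\le a+3\Delta$, and hence so does the median.
\end{proof}

We can now state and prove the main result.

\begin{theorem}[Main Theorem]\label{thm:main}
Let $\Q$ be any class of sensitivity-$1$ queries on a domain of radius $n$, let
$\alpha>0$, and put
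\[
 \Gamma=2^{6t^2},\qquad t=\bigl\lceil(\log_2(1+\eps n))^{1/3}\bigr\rceil .
\]
\begin{enumerate}
\item[(a)] Let $\gamma=\eps/(4\Gamma)$ and $h=\max\{1,h_\gamma(\alpha)\}$. There is
an $\eps$-private mechanism that outputs a synthetic database whose error, with
probability at least $1-\beta$, is at most
\[
 \Gamma\alpha+\frac{32h+4\ln(1/\beta)}{\eps}.
\]
\item[(b)] Let $|\Q|=k$, $\delta>0$,
$\gamma=\eps/(13\Gamma\sqrt{\ln(4k/\beta)\ln(1/\delta)})$ and
$h=\max\{1,h_\gamma(\alpha)\}$. There is an $(\eps,\delta)$-private mechanism whose
error, with probability at least $1-\beta$, is at most
\[
 \Gamma\alpha+O\Bigl(\frac{\sqrt{h\ln(1/\delta)}\,\ln(4k/\beta)}{\eps}\Bigr).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
In both cases \eqref{eq:global} gives $\ln N(\alpha)\le h(1+\eps n)\le2^{t^3}h$. So
Theorem~\ref{thm:weights} supplies a weighting with $L=\Gamma\gamma$,
$a=\Gamma\alpha$ and $H=8h$. Theorems~\ref{thm:priv} and~\ref{thm:util} now give
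(a), and they give (b) when $K\le H\le k$. If $H<K$, use
Algorithm~\ref{alg:pure}, whose error is then at most $a+8K/\eps$. If $H>k$, add
$\Lap(2\sqrt{k\ln(1/\delta)}/\eps)$ to each of the $k$ answers. This is private by
Theorem~\ref{thm:comp}, and has error at most $2K\sqrt{H\ln(1/\delta)}/\eps$ with
probability at least $1-\beta$.
\end{proof}

\begin{remark}
The same proof works for any integer $t\ge0$, provided that $h$ is also at least
$2^{-t^3}\ln N(\alpha)$. The choice $t=0$ gives back, up to constants, the net
bound of \cite{BLR08} and the median bound of \cite{GRU12}. In general one loses
$2^{6t^2}$ in order to reduce the entropy by up to $2^{t^3}$.
\end{remark}

On the standard domain, let $\mathrm{opt}(\eps)$ be the infimum of the $\alpha$ for
which some $\eps$-private mechanism is $(\alpha,1/2)$-accurate. Let
$\mathrm{pack}(\gamma)=\inf\{\alpha>0:h_\gamma(\alpha)\le1\}$.
Lemma~\ref{lem:pack} and Theorem~\ref{thm:main}(a) give the following.

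\begin{corollary}[Packing Is Nearly Tight]\label{cor:char}
For every class of sensitivity-$1$ queries,
\[
 \tfrac14\,\mathrm{pack}(\eps)\ \le\ \mathrm{opt}(\eps)\ \le\
 \Gamma\cdot\mathrm{pack}\Bigl(\frac{\eps}{4\Gamma}\Bigr)+\frac{35}{\eps}.
\]
The factor $\Gamma=\exp(O(\log^{2/3}n))$ depends on neither $|\Q|$ nor $|\X|$.
\end{corollary}

By Lemma~\ref{lem:equiv}, we can say the same in terms of updates.

\begin{corollary}\label{cor:idc}
Suppose that $\Q$ has a local IDC with
\[
 B(r,\alpha)\le B_0+\frac{\eps r}{4\Gamma\ln(2k+1)}\qquad\text{for all }r,
\]
where $B_0\ge1$. Then it has an $\eps$-private mechanism with error
$2\Gamma\alpha+(32B_0\ln(2k+1)+4\ln(1/\beta))/\eps$. Conversely, an
$\eps$-private, $(\alpha,1/2)$-accurate mechanism on the standard domain implies a
local IDC with $B(r,8\alpha)\le1+2\eps r$.
\end{corollary}

\begin{remark}
Part (b) can also be applied to a local IDC, at its own rate $\gamma$, with
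$h=B_0\ln(2k+1)$. Compared with \eqref{eq:gru}, the total number of updates is
replaced by the excess $B_0$, but the passage through nets costs an extra
$\sqrt{\log k}$.
\end{remark}

\section{A Local Construction for Shortest Paths}

Let $G=(V,E)$ be a public simple graph, directed or undirected, in which every
vertex is reachable from a source $s$. As in \cite{Sea16}, the database is a
vector $x\in\R_{\ge0}^E$ of edge lengths. The queries are $Q_v(x)=\dist_x(s,v)$
for $v\in V$, and they have sensitivity $1$.

The construction below keeps approximate distances on a growing set of vertices,
and extends them using the reference lengths $x_0$. When it underestimates a
distance, it corrects the whole path that caused the error. The cost of the
correction is charged to the change in length along that path, and no arc is
charged for two paths.

\begin{lemma}\label{lem:sssp}
For all $x_0$, $r\ge0$ and $b>0$,
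\[
 \ln N(x_0,r,6b)\ \le\ \frac{10r}{b}\,\ln\bigl(|V|(2r/b+4)\bigr).
\]
\end{lemma}
\begin{proof}
Fix $x$ with $\|x-x_0\|_1\le r$, and write $d(v)=Q_v(x)$. We give a short message
from which a decoder who knows $x_0$ recovers every $d(v)$ to within $3b$. Treat
an undirected edge as two arcs, and give each arc the \emph{mass}
$\mu(e)=|x(e)-x_0(e)|$. The total mass is at most $2r$.

The message is a list of items of two kinds. A \emph{name} is a vertex. A
\emph{record} is a vertex $v$ together with the integer nearest to
$(d(v)-Q_v(x_0))/b$, and it determines $d(v)$ to within $b/2$. Since
$|d(v)-Q_v(x_0)|\le r$, there are at most $|V|(2r/b+3)$ possible items.

\emph{Initialization.} Fix a shortest-path tree for $x$, and let $M(v)$ be the
mass of the tree path from $s$ to $v$. For $\theta\in[0,b)$, mark $v\ne s$ if the
interval $(M(\mathrm{parent}(v)),M(v)]$ meets $\theta+b\mathbb Z$. A uniform
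$\theta$ marks at most $2r/b$ vertices in expectation, so fix a $\theta$ that marks
at most this many. Send a record for each marked vertex, and let $U$ consist of
the marked vertices and $s$. A downward tree path with no marked vertex after its
first has mass at most $b$.

\emph{Estimates.} The set $U$ will only grow. For each $u\in U$ the decoder holds
a label $\hat d(u)$ with $|\hat d(u)-d(u)|\le2b$. Initially these come from the
records, and $\hat d(s)=0$. For $v\notin U$ the decoder's current estimate is
\[
 \hat d(v)=\min\{\hat d(u)+x_0(P)\},
\]
over all $u\in U$ and all simple paths $P$ from $u$ to $v$ that meet $U$ only at
$u$. The tree path from the last ancestor of $v$ in $U$ is one of these, and it has
mass at most $b$. Hence $\hat d(v)\le d(v)+3b$ at all times.

\emph{Updates.} Suppose that $\hat d(v)<d(v)-3b$ for some $v$, necessarily outside
$U$. Send the name $v$. With a fixed rule for ties, the decoder now knows the
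minimizing path $P=(z_0,\dots,z_p)$, where $z_0\in U$ and $z_p=v$. Write $P[i,j]$
for its part from $z_i$ to $z_j$, and let
\[
 \phi_i=d(z_i)-d(z_0)-x_0(P[0,i]).
\]
Then $\phi_0=0$, and $\phi_p=(d(v)-\hat d(v))+(\hat d(z_0)-d(z_0))>b$. For the arc
$e=(z_{i-1},z_i)$ we have $d(z_i)\le d(z_{i-1})+x(e)$, so
$\phi_i-\phi_{i-1}\le\mu(e)$. Thus $\mu(P)>b$, and the increases of $\phi$ sum to
at most $\mu(P)$. Since $\phi_p>\phi_0$, the decreases sum to less than that, and
\[
 \sum_i|\phi_i-\phi_{i-1}|\le2\mu(P).
\]
Call $0$ a breakpoint and, scanning along $P$, call $i$ a breakpoint whenever
$\phi_i$ differs by more than $b$ from its value at the previous breakpoint. There
are at most $1+2\mu(P)/b$ breakpoints, and we send a record for the vertex at each
one. For $i\ge1$, let $i'\le i$ be the latest breakpoint. The decoder labels $z_i$
with the recorded value of $d(z_{i'})$ plus $x_0(P[i',i])$. This label errs by at
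most $b/2+|\phi_i-\phi_{i'}|\le2b$, so we may add $z_1,\dots,z_p$ to $U$.

\emph{Counting.} This update uses at most $2+2\mu(P)/b\le4\mu(P)/b$ items. Every
arc of $P$ has its head outside $U$ before the update and inside $U$ after it. So
the process ends, and different updates use disjoint sets of arcs. The whole
message therefore has at most $2r/b+8r/b$ items, and there are at most
$(|V|(2r/b+4))^{10r/b}$ messages. At the end $|\hat d(v)-d(v)|\le3b$ for all $v$,
so the databases that share a message form a set of diameter at most $6b$.
\end{proof}

\begin{theorem}
There is an $\eps$-private mechanism that, given arbitrary nonnegative edge
lengths, outputs synthetic nonnegative lengths such that, with probability at
least $1-1/|V|$, every distance from $s$ is preserved to within
$\exp(O(\log^{2/3}|V|))/\eps$.
\end{theorem}
\begin{proof}
We first pass to a bounded domain. Add $\Lap(2/\eps)$ to each length and round to
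the nearest nonnegative integer. The resulting vector $c$ is $(\eps/2)$-private.
Let $\tau=1+(2/\eps)\ln(2|E||V|)$ and $\D=\{x'\ge0:\|x'-c\|_\infty\le\tau\}$.
Clamp each coordinate of $x$ into this box. Clamping does not increase $\ell_1$
distances, and it leaves $x$ unchanged except with probability $1/(2|V|)$.

The box has radius $n=|E|\tau$, and $\eps n=|V|^{O(1)}$. Apply
Theorem~\ref{thm:main}(a) on $\D$ with privacy parameter $\eps/2$ and
$\beta=1/(2|V|)$. Then $\Gamma=\exp(O(\log^{2/3}|V|))$ and $\gamma=\eps/(8\Gamma)$.
Take $b=10\ln(|V|(4\eps n+4))/\gamma$. Since $b\ge1/\eps$, Lemma~\ref{lem:sssp}
gives $\ln N(x_0,r,6b)\le\gamma r$ for all $r\le2n$, so $h_\gamma(6b)=0$. The error
is $6\Gamma b+O(\log|V|/\eps)=O(\Gamma^2\log|V|/\eps)$. The two stages together are
$\eps$-private.
\end{proof}

\section{Results for Linear and Smooth Queries}

We return to the standard domain. Call a query \emph{$\kappa$-smooth} if it extends
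to a twice continuously differentiable function on $\{z\in\R^\X:\|z\|_1\le3n\}$
with $|\partial_iQ|\le1$ and $|\partial_i\partial_jQ|\le\kappa$ for all $i,j$.
Linear queries $\langle q,x\rangle$, with $q\in[0,1]^\X$, are $0$-smooth. The soft
maximum $\kappa^{-1}\ln\sum_{q\in F}e^{\kappa\langle q,x\rangle}$ is
$\kappa$-smooth for every finite family $F$ of linear queries, such as an
exponentially large family of cuts. Write $\xi=\ln(2|\X|+1)$.

\begin{lemma}\label{lem:smooth}
For any $k$ queries that are $\kappa$-smooth, and all $r\le2n$,
\[
 \ln N(x_0,r,\alpha)\ \le\
 \Bigl(\frac{64\ln(4k)}{\alpha^2}+\frac{16\kappa}{\alpha}\Bigr)r^2\xi .
\]
\end{lemma}
\begin{proof}
If $r\le\alpha/2$ then $N=1$, so assume $r>\alpha/2$. Let
$m=\lceil32r^2\ln(4k)/\alpha^2+8\kappa r^2/\alpha\rceil$, where rounding up at most
doubles the value. Any $x$ in the ball equals $x_0+\Ex W$ for a random vector $W$
with values in $\{0\}\cup\{\pm re_i:i\in\X\}$. Let
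$\hat x=x_0+\frac1m\sum_{j=1}^mW_j$, for independent copies $W_j$ of $W$.

Pass from $x$ to $\hat x$ by replacing $\Ex W_j$ with $W_j$ one term at a time. All
intermediate points have norm at most $3n$. Each step has conditional mean zero
and $\ell_1$ norm at most $2r/m$, so Taylor's theorem gives
\[
 |\Ex Q(\hat x)-Q(x)|\le m\cdot\tfrac\kappa2(2r/m)^2\le\alpha/4 .
\]
Each $W_j$ affects $Q(\hat x)$ by at most $2r/m$. By McDiarmid's inequality,
$Q(\hat x)$ is more than $\alpha/4$ from its mean with probability at most
$2\exp(-m\alpha^2/(32r^2))\le1/(2k)$. So some value of $\hat x$ is within
$\alpha/2$ of $x$ on every query. There are at most $e^{m\xi}$ possible values.
\end{proof}

\begin{corollary}\label{cor:smooth}
Any $k$ queries that are $\kappa$-smooth can be released $\eps$-privately with
error
\[
 O\Bigl(\Gamma^2\Bigl(\sqrt{\frac{n\xi\ln(4k)}{\eps}}+\frac{\kappa n\xi}{\eps}\Bigr)
 +\frac{\ln(1/\beta)}{\eps}\Bigr).
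\]
\end{corollary}
\begin{proof}
Let $\gamma=\eps/(4\Gamma)$ and
$\alpha=16\sqrt{n\xi\ln(4k)/\gamma}+64\kappa n\xi/\gamma$. The bound in
Lemma~\ref{lem:smooth} is then at most $\gamma r$ for all $r\le2n$. Apply
Theorem~\ref{thm:main}(a) with $h=1$.
\end{proof}

For linear queries we can also remove $\delta$ from \eqref{eq:gru}, whichever IDC
is used.

\begin{corollary}
If a class of $k$ linear queries has an ordinary IDC with bound $B(\alpha)$, then
it can be released $\eps$-privately with error
\[
 O\Bigl(\Gamma\alpha+\Gamma^2\,\frac{\sqrt{B(\alpha)\,\xi}\,\ln(4k)}{\eps}
 +\frac{\ln(1/\beta)}{\eps}\Bigr).
\]
\end{corollary}
\begin{proof}
Let $\alpha'\ge2\alpha$. Lemmas~\ref{lem:equiv} and~\ref{lem:smooth} bound
$\ln N(x_0,r,\alpha')$ by both $B(\alpha)\ln(4k)$ and $64r^2\xi\ln(4k)/\alpha'^2$.
It is therefore at most their geometric mean,
$8r\ln(4k)\sqrt{B(\alpha)\xi}/\alpha'$. With $\gamma=\eps/(4\Gamma)$ and
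$\alpha'=2\alpha+8\ln(4k)\sqrt{B(\alpha)\xi}/\gamma$ we get $h_\gamma(\alpha')=0$,
and Theorem~\ref{thm:main}(a) applies.
\end{proof}

\begin{remark}
At $\kappa=0$, Corollary~\ref{cor:smooth} is the rate of \cite{Fit26} with an extra
$n^{o(1)}$ factor. What is new is that the error $n^{1/2+o(1)}$ persists for
nonlinear queries up to $\kappa=n^{-1/2}$. Using the same nets only at $r=n$, as
in \cite{BLR08}, gives error of order $n^{2/3}+n\sqrt\kappa$.
\end{remark}

\section{Towards Sharper and Efficient Constructions}

Three questions remain open. The first is whether $\Gamma$ can be made
polylogarithmic. In our proof each flattening doubles the constant in (W1), and
each new phase multiplies the diameter of the clusters. We do not know whether
either loss is necessary.

The second is whether Corollary~\ref{cor:idc} has a version in which $k$ counts
only the queries that an adaptive analyst asks. Our weights are built from $\rho$,
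and so depend on the whole class.

The third is efficiency. The weights live on a global net, which is usually
exponentially large. On the other hand, the encoder in Lemma~\ref{lem:sssp} runs
in polynomial time, which makes single-source distances a natural first case in
which to look for an efficient mechanism with subpolynomial error.

\begin{thebibliography}{HKMN23}\small
\bibitem[AD20]{AD20} H. Asi and J. Duchi. Near instance-optimality in differential
privacy. arXiv preprint, 2020.
\bibitem[AUZ23]{AUZ23} H. Asi, J. Ullman and L. Zakynthinou. From robustness to
privacy and back. ICML 2023.
\bibitem[BDG+24]{BDG24} G. Bodwin, C. Deng, J. Gao, G. Hoppenworth, J. Upadhyay and
C. Wang. The discrepancy of shortest paths. ICALP 2024.
\bibitem[BLR08]{BLR08} A. Blum, K. Ligett and A. Roth. A learning theory approach
to non-interactive database privacy. STOC 2008.
\bibitem[BS16]{BS16} M. Bun and T. Steinke. Concentrated differential privacy:
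simplifications, extensions, and lower bounds. TCC 2016.
\bibitem[CGK+23]{CGK23} J. Chen, B. Ghazi, R. Kumar, P. Manurangsi, S. Narayanan,
J. Nelson and Y. Xu. Differentially private all-pairs shortest path distances:
improved algorithms and lower bounds. SODA 2023.
\bibitem[De12]{De12} A. De. Lower bounds in differential privacy. TCC 2012.
\bibitem[DMNS06]{DMNS06} C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating
noise to sensitivity in private data analysis. TCC 2006.
\bibitem[DRV10]{DRV10} C. Dwork, G. Rothblum and S. Vadhan. Boosting and
differential privacy. FOCS 2010.
\bibitem[Fit26]{Fit26} J. Fitzsimons. Pure-DP statistical query release at the
conjectured square-root rate. arXiv:2607.20418.
\bibitem[FLL22]{FLL22} C. Fan, P. Li and X. Li. Private graph all-pairwise-shortest-path
distance release with improved error rate. NeurIPS 2022.
\bibitem[GRU12]{GRU12} A. Gupta, A. Roth and J. Ullman. Iterative constructions and
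private data release. TCC 2012. arXiv:1107.3731.
\bibitem[GV07]{GV07} B. Gfeller and E. Vicari. A randomized distributed algorithm
for the maximal independent set problem in growth-bounded graphs. PODC 2007.
\bibitem[HKMN23]{HKMN23} S. Hopkins, G. Kamath, M. Majid and S. Narayanan.
Robustness implies privacy in statistical estimation. STOC 2023.
\bibitem[HR10]{HR10} M. Hardt and G. Rothblum. A multiplicative weights mechanism
for privacy-preserving data analysis. FOCS 2010.
\bibitem[HT10]{HT10} M. Hardt and K. Talwar. On the geometry of differential
privacy. STOC 2010.
\bibitem[LT24]{LT24} X. Lyu and K. Talwar. Fingerprinting codes meet geometry:
improved lower bounds for private query release and adaptive data analysis.
arXiv:2412.14396.
\bibitem[MT07]{MT07} F. McSherry and K. Talwar. Mechanism design via differential
privacy. FOCS 2007.
\bibitem[NT26]{NT26} A. Nikolov and H. Tang. Private online release of adaptive
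linear queries. arXiv:2611.05602.
\bibitem[NTZ13]{NTZ13} A. Nikolov, K. Talwar and L. Zhang. The geometry of
differential privacy: the sparse and approximate cases. STOC 2013.
\bibitem[NU21]{NU21} A. Nikolov and J. Ullman. Open problem: optimal query release
for pure differential privacy. DifferentialPrivacy.org, 2021.
\bibitem[RR10]{RR10} A. Roth and T. Roughgarden. Interactive privacy via the median
mechanism. STOC 2010.
\bibitem[Sea16]{Sea16} A. Sealfon. Shortest paths and distances with differential
privacy. PODS 2016.
\bibitem[Zou26]{Zou26} Z. Zou. Pure differentially private query release via Laplace
input smoothing. arXiv:2611.04721.
\end{thebibliography}

\end{document}
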